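# An elementary proof of the limit theorem for LIFT measures in data mining

Claude

*Autonomous unpublished manuscript*

## Abstract

LIFT measures describe how well a scoring rule finds responders when a given fraction of a population is contacted. Jiang and Zhao (2014) proved that their estimates from an iid validation sample are asymptotically Gaussian, both at a single contact rate and as processes on a compact subinterval of $(0,1)$. Their proof uses empirical process theory and the functional delta method. We give a short proof that needs neither. The sample curve is evaluated at a random contact rate, chosen so that its value is exactly an average of iid variables. Two elementary moment bounds and Kolmogorov's tightness criterion then carry the ordinary central limit theorem over to the whole curve. We assume a binary response with positive mean. Near the contact rates of interest, we also assume that the cutoffs are not atoms of the score and that the conditional mean response is Lipschitz in the contact rate. These local conditions follow from Jiang and Zhao's assumption of positive, continuously differentiable conditional densities around the cutoffs.

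**Keywords:** asymptotic normality, induced order statistics, Kolmogorov's criterion, LIFT, %response, validation data, weak convergence

## 1 Introduction

A marketing campaign can usually afford to contact only a fraction $r$ of a population. In data mining, a predictive model gives each subject a score, and the subjects with the highest scores are contacted. The outcome is summarized by LIFT measures, such as the response rate among those contacted, or the share of all responders who are reached. These measures are estimated on a validation sample and plotted against $r$.

Although the estimates look like sample proportions, they are not binomial. The cutoff for being contacted is a percentile of the same sample, so the terms being averaged are dependent. Rosset et al. (2001) observed that binomial confidence intervals can be much too wide. Jiang and Zhao (2014, Propositions 2 and 4; see also Jiang and Zhao 2015) explained this by finding the correct limiting distribution. Since an estimate is a discontinuous function of the cutoff, they differentiated it as a functional of a bivariate empirical distribution function.

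The purpose of this paper is to prove their theorem, in both its pointwise and functional forms, by simpler means. We use the multivariate central limit theorem, the mean and variance of a beta distribution, and the textbook criteria for weak convergence of continuous processes. No limit theorem for an empirical process, a quantile process or a partial sum process is quoted.

The paper is organized as follows. Section 2 defines the measures and their estimates, and compares our argument with earlier ones. Section 3 explains the idea and states the result at one contact rate. Section 4 contains some discussion. The Appendix states and proves the functional result, of which the pointwise result is a special case.

## 2 LIFT measures

### 2.1 Notation and definitions

Let $Y\in\{0,1\}$ be the response, and let $S$ be a real score with distribution function $F$. Write $F^{-1}(u)=\inf\{s:F(s)\ge u\}$. For a contact rate $r\in(0,1)$, put
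$$c(r)=F^{-1}(1-r),\qquad A_r=I(S>c(r)),\qquad R(r)=E(YA_r).$$
These are the cutoff, the indicator of being contacted, and the probability of being a contacted responder. The four LIFT measures are:

(i) *%response*, $\pi(r)=R(r)/r$;

(ii) *%captured.response*, $\kappa(r)=R(r)/EY$;

(iii) *lift*, $\kappa(r)/r$;

(iv) *expected.profit*, $Eg(Y,A_r)$, for a given real function $g$ on $\{0,1\}^2$.

We write $\theta(r)$ for any one of them. Let $\mu(s)\in[0,1]$ be a version of $E(Y\mid S=s)$. The conditional mean response at the cutoff is
$$\Lambda(r)=\mu(c(r)).$$

### 2.2 Estimates from the validation sample

Let $(Y_i,S_i)$, $i=1,\dots,m$, be iid copies of $(Y,S)$. Let $\tilde E$ denote the sample average, and $\tilde F$ the sample distribution function of the scores. Put
$$\tilde c(r)=\tilde F^{-1}(1-r),\qquad \tilde A_r=I(S>\tilde c(r)),\qquad \tilde R(r)=\tilde E(Y\tilde A_r).$$
The estimate $\tilde\theta(r)$ is obtained from (i)–(iv) on replacing $E,A_r,R$ by $\tilde E,\tilde A_r,\tilde R$. If $\tilde EY=0$, the estimates of (ii) and (iii) are set to zero.

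### 2.3 Relation to the literature on empirical processes and induced order statistics

We know of three earlier routes to results of this kind.

The first is the functional delta method. Jiang and Zhao (2014) combine it with Donsker's theorem in the plane, the Hadamard differentiability of inversion and of composition, and the chain rule. Ash and Hughes-Oliver (2021) extend this argument to two competing scores. The method is also used for the related ROC and P-P curves. For example, Beare and Kaji (2026) use it to obtain convergence in $L^1$ under a minimal condition.

The second route treats the responses, listed in order of score, as *induced order statistics*. Bhattacharya (1974) used their conditional independence given the scores, together with a Skorokhod embedding, to find the limit of their conditionally centered partial sums; see also Sen (1976). Bhattacharya (1976) added the contribution of the conditional means. The resulting limit is a time-changed Brownian motion plus an independent integrated Brownian bridge. The decomposition in Step 1 of our proof is his. However, we need only one moment bound for each part, and do not have to find the limit of either.

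The third route, the shortest of the three, is that of Davydov and Egorov (2000); we rely on the account and extension in Chebunin and Kovalevskii (2021). One first proves a functional central limit theorem for the empirical process indexed by nonrandom cutoffs, and then substitutes the sample quantiles into it.

Our proof makes the substitution in the opposite direction, and at one point at a time. This removes the preliminary functional limit theorem, and also any need for the limiting distribution of a sample quantile. The principle that equicontinuity allows a random index to be exchanged for a fixed one is due to Anscombe (1952). Studying an inverse through the process being inverted is also a familiar idea; see Vervaat (1972). What we add is the combination of these ideas with Bhattacharya's decomposition into an elementary proof, which we have not seen elsewhere.

## 3 Asymptotic distribution of the estimated LIFT measures

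The difficulty with $\tilde R(r)$ is that its contact rate is fixed while its cutoff is random. Consider instead the random contact rate $\tilde r=\tilde EA_r$, the fraction of the sample scoring above the *population* cutoff. The top $m\tilde r$ subjects are exactly those with $A_r=1$. The number of responders among them is therefore $m\tilde E(YA_r)$, a sum of iid variables.

The estimation error at the rate $\tilde r$ is thus $\tilde E(YA_r)-R(\tilde r)$. Here only the smooth population curve $R$, whose derivative is $\Lambda$, has to be expanded. It remains to show that the scaled error changes little between $\tilde r$ and $r$. This is the equicontinuity that a functional limit theorem requires in any case, so one calculation serves both purposes.

We use the following conditions for an interval $[p,q]\subset(0,1)$, where $p=q$ is allowed.

**Condition 1:** $EY>0$.

**Condition 2:** There is an open interval $J$, with $[p,q]\subset J\subset(0,1)$, such that $P(S=c(r))=0$ for every $r\in J$, and $\Lambda$ is Lipschitz on $J$.

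Define
$$H_r=(Y-\Lambda(r))\,(a(r)A_r+b(r)),\tag{1}$$
where the coefficients depend on the measure as follows.

| $\theta$ | $a(r)$ | $b(r)$ |
|---|---|---|
| (i) %response | $1/r$ | $0$ |
| (ii) %captured.response | $1/EY$ | $-\kappa(r)/EY$ |
| (iii) lift | $1/(rEY)$ | $-\kappa(r)/(rEY)$ |
| (iv) expected.profit | $g(1,1)+g(0,0)-g(1,0)-g(0,1)$ | $g(1,0)-g(0,0)$ |

**Proposition 1** *Let $r\in(0,1)$, and assume Conditions 1 and 2 with $p=q=r$. For each of the four LIFT measures, as $m\to\infty$,*
$$\sqrt m\,(\tilde\theta(r)-\theta(r))=\sqrt m\,(\tilde E-E)H_r+o_p(1).$$
*In particular, the left side converges in distribution to $N(0,\operatorname{var}(H_r))$.*

**Remark 1** *(The assumptions of Jiang and Zhao.)* Besides Condition 1, they assume that the conditional densities $f_0,f_1$ of $S$ given $Y=0,1$ are positive and continuously differentiable around the cutoffs, that is, on $[\alpha,\beta]=[c(q)-\epsilon,\,c(p)+\epsilon]$ for some $\epsilon>0$.[^1]

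This implies Condition 2. The density $f=(EY)f_1+(1-EY)f_0$ is then bounded away from zero on $[\alpha,\beta]$. Hence $J=(1-F(\beta),\,1-F(\alpha))$ contains $[p,q]$, and $c$ is a Lipschitz map from $J$ into $(\alpha,\beta)$, where $S$ has no atoms. Also, $\mu=(EY)f_1/f$ is continuously differentiable on $[\alpha,\beta]$, so $\Lambda=\mu\circ c$ is Lipschitz on $J$. Our Propositions 1 and 2 therefore contain their Propositions 2 and 4, respectively.

[^1]: In their Appendix B the interval is printed as $[F^{-1}(p)-\epsilon,F^{-1}(q)+\epsilon]$. Their cutoffs are $F^{-1}(1-r)$, so we read $1-q$ and $1-p$ in place of $p$ and $q$, in agreement with their Proposition 2. The printed interval need not contain any of the cutoffs, and the conclusion can fail without an assumption there. For example, if $F(c(r)-)<1-r<F(c(r))$, then $\tilde c(r)=c(r)$ with probability tending to one. The limiting variance for %response is then $\operatorname{var}(YA_r)/r^2$, which in general differs from $\operatorname{var}(H_r)$.

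**Remark 2** One may divide by $\tilde E\tilde A_r$ instead of $r$ when estimating (i) and (iii). By (9) below, this changes the estimates by $O_p(1/m)$ uniformly on $[p,q]$, so the results are unaffected.

## 4 Discussions

The proof works with the polygonal curve of cumulative responses, indexed by contact rate. This choice is what makes tightness easy. An empirical process indexed by the cutoff has jumps, so Kolmogorov's criterion does not apply to it directly. The two parts of the polygonal error satisfy that criterion at every scale, including scales below $1/m$.

The argument also shows where the correction to the binomial variance comes from. The population cutoff selects $m(\tilde r-r)$ subjects too many, a number that may be negative. Each of them responds with probability close to $\Lambda(r)$. Removing them turns $YA_r$ into $(Y-\Lambda(r))A_r$.

We do not claim that Condition 2 is the weakest possible, and the works in Section 2.3 cover settings that we do not, such as unbounded responses. As in Jiang and Zhao (2014), the functional result is restricted to compact subintervals of $(0,1)$.

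## Appendix: Technical proofs

We first treat the estimates as functions of $r$, and then deduce Proposition 1.

**Weak convergence of the estimated curves:**

**Proposition 2** *Assume Conditions 1 and 2. For each of the four LIFT measures, as $m\to\infty$,*
$$\sqrt m\,(\tilde\theta-\theta)\rightsquigarrow\mathbb G_{a,b}\quad\text{in }\ell^\infty([p,q]),$$
*where $\mathbb G_{a,b}$ is a zero mean Gaussian process with continuous paths and*
$$E\,\mathbb G_{a,b}(r)\,\mathbb G_{a,b}(t)=\operatorname{cov}(H_r,H_t).$$

For each $m$, the curve $\tilde\theta$ has only finitely many possible paths, so no question of measurability arises.

Call a sequence of random continuous functions $X_m$ on a compact interval *asymptotically equicontinuous* if, for every $\epsilon>0$,
$$\lim_{\delta\downarrow0}\,\limsup_{m\to\infty}\,P\Big(\sup_{|t-s|\le\delta}|X_m(t)-X_m(s)|>\epsilon\Big)=0 .$$
This property is preserved under sums. We use two standard facts (Billingsley 1968, Theorems 8.1, 8.2 and 12.3).

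**(A)** *Kolmogorov's criterion.* If there are constants $\gamma,C>0$ such that $E|X_m(t)-X_m(s)|^\gamma\le C(t-s)^2$ for all $m,s,t$, then $X_m$ is asymptotically equicontinuous.

**(B)** If $X_m$ is asymptotically equicontinuous and its finite dimensional distributions converge weakly, then $X_m$ converges weakly, in the uniform norm, to a continuous process with those limiting distributions.

**Proof of Proposition 2:**

Only the law of the sample matters, so we may generate it as follows. Take $U$ uniform on $(0,1)$, set $S=c(U)$, and let $Y$ be Bernoulli with mean $\Lambda(U)=\mu(S)$ given $U$. Take iid copies $(U_i,Y_i,S_i)$. Let $U_{(1)}<\dots<U_{(m)}$ be the ordered $U_i$, and let $Y_{[j]}$ be the response attached to $U_{(j)}$. Since $c$ is nonincreasing, this ranks the subjects from the highest score down. For $t\in[0,1]$, define
$$L(t)=\int_0^t\Lambda(u)\,du,\qquad L_m(t)=\int_0^tY_{[\lceil mu\rceil]}\,du,\qquad Z_m=\sqrt m\,(L_m-L).$$
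Thus $mL_m(k/m)$ is the number of responders among the first $k$ subjects.

For $r\in J$ there is no atom at $c(r)$, so $F(c(r))=1-r$. Since $F^{-1}(v)>s$ if and only if $v>F(s)$,
$$c(u)>c(r)\iff u<r\qquad(r\in J,\ 0<u<1).\tag{2}$$
In particular, $A_r=I(U<r)$, $EA_r=r$ and $R(r)=L(r)$ for $r\in J$.

Fix a compact interval $T\subset J$ whose interior contains $[p,q]$. The function $\Lambda$ is bounded on $(0,1)$ and Lipschitz on a neighborhood of $T$. Hence there is a constant $K$ with
$$|\Lambda(v)-\Lambda(u)|\le K|v-u|\qquad(u\in T,\ 0<v<1).\tag{3}$$

Finally, $U_{(j)}$ has the $\mathrm{Beta}(j,m+1-j)$ distribution. Its variance is at most $1/(4m)$, and its mean $j/(m+1)$ lies in $[(j-1)/m,\,j/m]$. Therefore
$$E(U_{(j)}-u)^2\le 2/m\qquad\text{for }u\in[(j-1)/m,\,j/m].\tag{4}$$

*Step 1: $Z_m$ is asymptotically equicontinuous on $T$.* Put $e_j=Y_{[j]}-\Lambda(U_{(j)})$, and write $Z_m=M_m+B_m$, where
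$$M_m(t)=\sqrt m\int_0^te_{\lceil mu\rceil}\,du,\qquad B_m(t)=\sqrt m\int_0^t\{\Lambda(U_{(\lceil mu\rceil)})-\Lambda(u)\}\,du .$$
Let $s<t$ be in $T$. Then $M_m(t)-M_m(s)=m^{-1/2}\sum_jw_je_j$, with nonrandom weights $w_j\in[0,1]$ that sum to $m(t-s)$. Given $U_1,\dots,U_m$, the $e_j$ are independent, have mean zero, and satisfy $|e_j|\le1$. When the fourth power is expanded, every term in which some index appears only once has mean zero. Thus
$$E|M_m(t)-M_m(s)|^4\le\frac3{m^2}\Big(\sum_jw_j^2\Big)^2\le3(t-s)^2.\tag{5}$$
By the Cauchy–Schwarz inequality, (3) and (4),
$$E|B_m(t)-B_m(s)|^2\le mK^2(t-s)\int_s^tE(U_{(\lceil mu\rceil)}-u)^2\,du\le2K^2(t-s)^2.\tag{6}$$
Now apply (A) to $M_m$ and to $B_m$.

*Step 2: The limit of $Z_m$.* Fix $r\in[p,q]$ and let $\tilde r=\tilde EA_r$, so that $E(\tilde r-r)^2=r(1-r)/m$. The subjects with $U_i<r$ are the first $m\tilde r$ in the ranking. This gives the exact identity
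$$L_m(\tilde r)=\tilde E(YA_r).\tag{7}$$
By (3), $L(\tilde r)$ differs from $L(r)+\Lambda(r)(\tilde r-r)$ by at most $K(\tilde r-r)^2/2$. That is,
$$L(\tilde r)=E(YA_r)+\Lambda(r)(\tilde E-E)A_r+O_p(1/m).$$
Since $\tilde r\to r$ in probability and $r$ is interior to $T$, Step 1 gives $Z_m(r)=Z_m(\tilde r)+o_p(1)$. Subtracting the last display from (7), we obtain
$$Z_m(r)=\sqrt m\,(\tilde E-E)\big[(Y-\Lambda(r))A_r\big]+o_p(1).\tag{8}$$
By the multivariate central limit theorem and (B), $Z_m$ converges weakly on $[p,q]$. In particular, $\sup_{[p,q]}|Z_m|=O_p(1)$.

*Step 3: The four measures.* On $[p,q]$, let
$$V_m(r)=a(r)Z_m(r)+b(r)\sqrt m\,(\tilde E-E)Y .$$
The functions $a,b$ are continuous, and both $\sup_{[p,q]}|Z_m|$ and $\sqrt m(\tilde E-E)Y$ are $O_p(1)$. Hence $V_m$ inherits asymptotic equicontinuity from $Z_m$. By (1) and (8), and because $\tilde E-E$ annihilates the constant $b(r)\Lambda(r)$, we have $V_m(r)=\sqrt m(\tilde E-E)H_r+o_p(1)$ for each $r$. The central limit theorem and (B) now give $V_m\rightsquigarrow\mathbb G_{a,b}$, including the continuity of the limit.

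It remains to compare $V_m$ with $\sqrt m(\tilde\theta-\theta)$. With $k=\lfloor mr\rfloor$, the sample cutoff is $\tilde c(r)=c(U_{(k+1)})$. By (4), with probability tending to one, both $U_{(\lfloor mp\rfloor+1)}$ and $U_{(\lfloor mq\rfloor+1)}$ lie in $J$, and hence so do all the order statistics between them. On this event, (2) shows that $\tilde A_r$ selects exactly the first $k$ subjects, for every $r\in[p,q]$. Then $\tilde E\tilde A_r=k/m$ and $\tilde R(r)=L_m(k/m)$, so
$$|\tilde E\tilde A_r-r|\le1/m,\qquad|\tilde R(r)-L_m(r)|\le1/m\qquad(p\le r\le q).\tag{9}$$

For (i), (9) gives $\sqrt m(\tilde\theta-\theta)=V_m+O_p(m^{-1/2})$, uniformly on $[p,q]$. The same holds for (iv), because for $y,x\in\{0,1\}$,
$$g(y,x)=a\,yx+b\,y+\{g(0,1)-g(0,0)\}x+g(0,0).$$
For (ii), when $\tilde EY>0$ we have
$$\tilde\kappa-\kappa=\frac{(\tilde R-R)-\kappa\,(\tilde E-E)Y}{\tilde EY},$$
and (iii) is obtained on dividing by $r$. In these two cases (9) gives $\sqrt m(\tilde\theta-\theta)=(EY/\tilde EY)\{V_m+O_p(m^{-1/2})\}$ uniformly. Here $\tilde EY\to EY>0$ in probability, and $\sup_{[p,q]}|V_m|=O_p(1)$.

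In all four cases, therefore,
$$\sup_{r\in[p,q]}\big|\sqrt m\,(\tilde\theta(r)-\theta(r))-V_m(r)\big|=o_p(1),\tag{10}$$
and Slutsky's theorem completes the proof.

Q.E.D.

**Proof of Proposition 1:**

Take $p=q=r$. Combine (10) with the expansion of $V_m(r)$ in Step 3, and apply the central limit theorem to the bounded variable $H_r$.

Q.E.D.
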